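# Persistent Vector Fields of Linear-Projection Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A tangent vector field on a Euclidean submanifold can be diffused one ambient coordinate at a time. It can also be diffused by linear-projection diffusion (LPD), which returns it to the tangent spaces after every step. We ask on which fields these two diffusions agree for all time, and call such fields persistent.

On a closed analytic submanifold of dimension $d$, we show that the persistent eigenfields make up a fraction $r/d$ of the LPD spectrum, where $r$ is always an integer. The remainder in this Weyl law has optimal order. The largest value, $r=d-1$, characterizes round spheres when $d\ge2$, and we also classify the case $r=d-2$. An analytic surface has infinitely many independent persistent fields if and only if it is a surface of revolution or the product of a closed curve with a Benguria–Loss oval.

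*Keywords:* Diffusion maps, linear-projection diffusion, Weyl law, overdetermined eigenvalue problem, surfaces of revolution

## 1. Introduction

Diffusion maps [6] study a manifold through an averaging operator whose generator is the Laplace–Beltrami operator. To average tangent vectors, one must decide how to compare different tangent spaces. Vector diffusion maps [15] use parallel transport, while the LPD super-kernels of [13] use orthogonal projections in the ambient space.

Wolf and Averbuch [17] compared the LPD with the *extended diffusion operator*, which averages each ambient coordinate separately. Their Theorem 4.2 asserts that the two generators agree on every tangent field. This holds only after a projection, because the extended generator usually has a normal component, as also noted in [1]. Yet the assertion is exactly right for some fields. For example, the divergence-free (toroidal) fields on a round sphere are classically known to stay tangent.

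This leads to our question. *On which manifolds, and on how much of the spectrum, is the projection in the LPD unnecessary?*

Let $n(\Lambda)$ count the scalar Laplace eigenvalues up to $\Lambda$. The LPD generator has about $d\,n(\Lambda)$ eigenvalues in this range. Let $n_{\mathcal T}(\Lambda)$ count the independent eigenfields that it shares with the extended generator. For closed analytic submanifolds of any codimension, we prove
$$n_{\mathcal T}(\Lambda)=r\,n(\Lambda)+O(\Lambda^{(d-1)/2}),\qquad r\in\{0,1,\dots,d-1\}.$$
The integer $r$ is the rank of a local differential system, and we identify the manifolds with the two largest values. For surfaces we determine the growth completely. On an analytic surface in $\mathbb R^3$, it is of order $\Lambda$ for a round sphere, of order $\Lambda^{1/2}$ for any other surface of revolution, and bounded in every other case.

To our knowledge, this question has not been studied. Its closest relatives are overdetermined problems on domains. Berenstein [3] and Berenstein and Yang [4] showed that infinitely many solutions of Schiffer's problem force a domain to be a ball. Divergence-free Dirichlet eigenfields play a similar role in thermoelasticity [12]. For curves, our question singles out the ovals of Benguria and Loss [2], which Suragan [16] recently proved to be the minimizers of the lowest eigenvalue of $-\partial_s^2+\kappa^2$ at fixed length.

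Two ideas in the proofs are borrowed. Bounding a dimension by counting Taylor coefficients goes back to the multiplicity estimates of Cheng and Besson (see [5]). Transporting the kernel of a symbol along geodesics is an algebraic form of Dencker's propagation of polarization [7].

Section 2 fixes the geometric notation, and Section 3 introduces persistent fields. Their density is determined in Section 4, and surfaces are classified in Section 5. Section 6 gives further examples.

## 2. Manifold representation

Throughout, $\mathcal M\subset\mathbb R^m$ is a smooth, compact, connected, embedded submanifold without boundary, of dimension $d\ge1$. "Analytic" means real-analytic. As in [17], the columns of $O_x$ form an orthonormal basis of $T_x\mathcal M$. We write vector fields in ambient coordinates, so $v$ is tangent when $Nv=0$, where
$$N_x\triangleq I-O_xO_x^T .$$
The second fundamental form is $\mathrm{II}$. By the Codazzi equation, $\nabla\mathrm{II}$ is totally symmetric. A point is *umbilic* if all its shape operators are scalar. If $d\ge2$ and every point is umbilic, then $\mathcal M$ is a round sphere.

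No constant vector $w\neq0$ is tangent everywhere, since $w$ is normal at a maximum of $w\cdot x$. If $\mathcal M$ is analytic, such a vector cannot be tangent on an open set either. We also use that two closed connected analytic submanifolds which share an open subset coincide.

**Definition 2.1.** *Let $k\ge2$. The manifold $\mathcal M$ is rotational of order $k$ if, after a translation, it is invariant under the orthogonal group $O(V)$ of a $k$-dimensional subspace $V$, and $\mathcal M\not\subset V^\perp$. A surface of revolution is a rotational surface of order $2$.*

For analytic $\mathcal M$, invariance follows once the infinitesimal rotations of $V$ are tangent on some open set.

Let $\gamma$ be the geodesic with initial point $x$ and unit velocity $\xi$. We set
$$W(x,\xi)\triangleq\{w\in\mathbb R^m:\ N_{\gamma(s)}w\text{ vanishes to infinite order at }s=0\}.$$

**Lemma 2.2.** *Every $w\in W(x,\xi)$ is tangent at $x$ and satisfies $\mathrm{II}(\xi,w)=0$ and $\nabla\mathrm{II}(\xi,\xi,w)=0$. If $\mathcal M$ is analytic, then $w$ is tangent to $\mathcal M$ and orthogonal to $\dot\gamma$ along the whole geodesic.*

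*Proof.* Let $w(s)$ be the tangential part of $w$ at $\gamma(s)$. Its derivative $\nabla_sw(s)+\mathrm{II}(\dot\gamma,w(s))$ vanishes to infinite order at $0$, hence so do both summands. This gives the first claim. In the analytic case $N_{\gamma(s)}w\equiv0$, so $w\cdot\ddot\gamma=0$. The function $w\cdot\gamma$ is then affine and bounded, hence constant. ∎

## 3. Extended diffusion and linear-projection diffusion

Let $P$ be the stochastic operator obtained by normalizing the kernel $e^{-|x-y|^2/4\varepsilon}$ with respect to volume. By [6], $(f-Pf)/\varepsilon\to\Delta f$ for smooth $f$, where $\Delta\ge0$ is the Laplace–Beltrami operator.

The extended operator $\bar P$ applies $P$ to each coordinate, and we also write $\Delta$ for its generator. In ambient coordinates, the LPD operator of [17] is $G=(I-N)\bar P$. Its generator on tangent fields is therefore $L\triangleq(I-N)\Delta$. Differentiating the Gauss formula gives
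$$Lv=\nabla^*\nabla v+\sum_\alpha A_\alpha^2v,\qquad \Delta v-Lv=-2\sum_i\mathrm{II}(e_i,\nabla_{e_i}v)-\nabla_v^\perp\operatorname{tr}\mathrm{II}. \tag{3.1}$$
Here $(e_i)$ is an orthonormal tangent frame, and the $A_\alpha$ are the shape operators of an orthonormal normal frame.

On the unit sphere, the difference in Eq. 3.1 equals $2(\operatorname{div}v)x$. It is lost in [17, Eq. 4.7], where the second moments of the kernel are taken to be $O(\varepsilon^2)$ although they are of order $\varepsilon$.

### 3.1. Persistent fields

**Definition 3.1.** *A tangent field $v\in L^2$ is persistent if $e^{-t\Delta}v$ is tangent for all $t>0$. The space of persistent fields is denoted by $\mathcal T$.*

**Proposition 3.2.** *For a tangent field $v\in L^2$, the following are equivalent:*

1. *$v$ is persistent;*
2. *the component $v_\lambda$ of $v$ in each eigenspace of $\Delta$ is tangent;*
3. *$e^{-t\Delta}v=e^{-tL}v$ for all $t>0$.*

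*Proof.* Condition 1 says that $\sum_\lambda e^{-t\lambda}Nv_\lambda=0$ for all $t>0$. Letting $t\to\infty$ shows, one eigenvalue at a time, that $Nv_\lambda=0$. Condition 2 gives $Lv_\lambda=\lambda v_\lambda$, and hence condition 3. Clearly 3 implies 1. ∎

Let $\mathcal E_\Lambda$ be the span of the scalar eigenfunctions with eigenvalue at most $\Lambda$. We define
$$n(\Lambda)\triangleq\dim\mathcal E_\Lambda,\qquad \mathcal T_\Lambda\triangleq\mathcal T\cap\mathcal E_\Lambda^m,\qquad n_{\mathcal T}(\Lambda)\triangleq\dim\mathcal T_\Lambda .$$
By Weyl's law, $n(\Lambda)$ has order $\Lambda^{d/2}$, and the counting function of $L$ is asymptotic to $d\,n(\Lambda)$.

The case of curves is elementary. An *oval* [2] is a closed curve of length $2\pi/\omega$ whose unit tangent, as a function of arclength, is the direction of $A\cos\omega s+B\sin\omega s$ for independent vectors $A,B$.

**Proposition 3.3.** *If $d=1$, then $\dim\mathcal T=1$ for an oval, and $\mathcal T=0$ otherwise.*

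*Proof.* A nonzero tangent eigenfield has the form $v=A\cos\omega s+B\sin\omega s$. No constant vector is tangent on a dense set, so $\omega>0$ and $A,B$ are independent. The unit tangent is then $\pm v/|v|$. It changes sign after length $\pi/\omega$, so the curve closes after length $2\pi/\omega$, which is the least period of $v$. Thus the curve is an oval and $\omega$ is determined. Two independent tangent eigenfields would have a nonzero combination that vanishes at a point, which we have just excluded. The converse is immediate. ∎

## 4. Density of persistent fields

A *row* is a differential operator from $\mathbb R^m$-valued functions to scalar functions. A *column* acts in the opposite direction. The principal symbol $\sigma$ is formed by replacing $\partial$ with $\xi$, and we identify vectors with covectors. If $X$ generates the geodesic flow and $R$ has order at most $\ell$, then $R\Delta-\Delta R$ has order at most $\ell+1$ and symbol $2X\sigma(R)$.

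### 4.1. Counting at a single point

We use the following theorem of Laurent and Léautaud [11, Theorem 1.15], a variant of a result of Jerison and Lebeau [9]. For each $x\in\mathcal M$ there are constants $C_1,C_2$ such that
$$\|f\|_{L^2(\mathcal M)}\le e^{(C_1\sqrt\Lambda+C_2)(1+\log(1/\delta))}\|f\|_{L^2(B(x,\delta))}\qquad f\in\mathcal E_\Lambda,\ 0<\delta\le1 . \tag{4.1}$$
In particular, a nonzero $f\in\mathcal E_\Lambda$ vanishes at $x$ to order at most $C_1\sqrt\Lambda+C_2$. Lemma 4.1 uses this to turn a condition at one point into a global count.

**Lemma 4.1.** *Let $R_1,\dots,R_k$ be rows with smooth coefficients near $x$, whose symbols are independent at some $(x,\xi)$. The fields $v\in\mathcal E_\Lambda^m$ that satisfy $R_1v=\dots=R_kv=0$ near $x$ form a space of dimension at most $(m-k)n(\Lambda)+O(\Lambda^{(d-1)/2})$.*

*Proof.* Choose $k$ ambient coordinates for which the minor $D(\xi)$ of the symbol matrix at $x$ is a nonzero polynomial. It is homogeneous, say of degree $\ell$. Let $Y$ consist of the solutions whose other $m-k$ coordinates vanish identically. This subspace has codimension at most $(m-k)n(\Lambda)$, so it suffices to bound $\dim Y$.

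Suppose that $v\in Y$ vanishes to order $j$ at $x$. Let $v_j$ be its homogeneous Taylor term of degree $j$ in a fixed chart. The lowest Taylor term of $R_av=0$ gives $\sigma(R_a)(x,\partial)v_j=0$. Multiplying by the adjugate matrix gives $D(\partial)v_j=0$.

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in $d$ variables. The map $D(\partial):\mathcal P_j\to\mathcal P_{j-\ell}$ is onto, because its adjoint for the pairing $(f,g)\mapsto f(\partial)g$ is multiplication by $D$. Filter $Y$ by order of vanishing, and put $j_0=\lfloor C_1\sqrt\Lambda+C_2\rfloor$. By Eq. 4.1,
$$\dim Y\le k\sum_{j\le j_0}(\dim\mathcal P_j-\dim\mathcal P_{j-\ell})\le k\ell\dim\mathcal P_{j_0}=O(\Lambda^{(d-1)/2}).\qquad∎$$

**Corollary 4.2.**

1. *For every unit vector $\xi\in T_x\mathcal M$, we have $n_{\mathcal T}(\Lambda)\le\dim W(x,\xi)\,n(\Lambda)+O(\Lambda^{(d-1)/2})$.*
2. *Let $Q_1,\dots,Q_k$ be columns whose symbols are independent at some $(x,\xi)$. Suppose that $Q_a\phi\in\mathcal T$ for all smooth $\phi$ supported near $x$. Then $n_{\mathcal T}(\Lambda)\ge k\,n(\Lambda)-O(\Lambda^{(d-1)/2})$.*

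*Proof.* Put $N^{(0)}=N$ and $N^{(j+1)}=N^{(j)}\Delta-\Delta N^{(j)}$. These operators annihilate $\mathcal T_\Lambda$. Their symbols are $2^jX^jN$, with common kernel $W(x,\xi)$. Lemma 4.1 gives the first claim.

By Proposition 3.2, the orthogonal complement of $\mathcal T_\Lambda$ in $\mathcal E_\Lambda^m$ is orthogonal to all of $\mathcal T$. It is therefore annihilated near $x$ by the formal adjoints $Q_a^*$. Applying Lemma 4.1 to these rows gives the second claim. ∎

**Proposition 4.3.** *If $\mathcal M$ is rotational of order $k$, then $n_{\mathcal T}(\Lambda)\ge(k-2)n(\Lambda)-O(\Lambda^{(d-1)/2})$. If $\mathcal M$ is a product of $j$ round spheres in orthogonal subspaces, then $n_{\mathcal T}(\Lambda)=(d-j)n(\Lambda)+O(\Lambda^{(d-1)/2})$.*

*Proof.* Let $(e_a)$ be an orthonormal basis of $V$. The Killing fields $\Omega_{ab}=x_a\partial_b-x_b\partial_a$ commute with $\Delta$. The field
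$$Q_{abc}\phi=e_a\,\Omega_{bc}\phi+e_b\,\Omega_{ca}\phi+e_c\,\Omega_{ab}\phi$$
lies in $V$, is orthogonal to $x$, and vanishes on $V^\perp$. It is thus tangent to the orbits. Since $e^{-t\Delta}Q_{abc}\phi=Q_{abc}e^{-t\Delta}\phi$, it is persistent.

When the $V$-components of $x$ and $\xi$ are independent, the symbols of the $Q_{abc}$ span $V\cap\{x,\xi\}^\perp$, which has dimension $k-2$. This proves the first claim.

On a product of spheres, take $\xi$ with a nonzero component in every factor. The factors together supply $d-j$ independent symbols, and the kernel of $\mathrm{II}(\xi,\cdot)$ also has dimension $d-j$. Both parts of Corollary 4.2 apply. ∎

### 4.2. Integrality of the density

In this subsection $\mathcal M$ is analytic. Fix $x$. Let $\mathcal O$ be the ring of analytic germs at $x$, and $\mathcal D$ the ring of differential operators with coefficients in $\mathcal O$. The ring of symbols $\mathcal O[\xi]$ is a Noetherian domain. Hence $\mathcal D$ is a left and right Noetherian domain, and it has a skew field of fractions.

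Let $\mathcal R$ be the left $\mathcal D$-module generated by the rows of all the operators $N\Delta^j$, $j\ge0$. Let $\mathcal R_\ell$ be its part of order at most $\ell$. The symbols of $\mathcal R$ generate a finitely generated $\mathcal O[\xi]$-module. So, for large $\ell$, every element of $\mathcal R_{\ell+1}$ is a combination of elements of $\mathcal R_\ell$ with coefficients of order at most one.

Fix such an $\ell$, and let $R$ be a finite matrix whose rows generate $\mathcal R_\ell$ over $\mathcal O$. The rows of $R\Delta-\Delta R$ lie in $\mathcal R_{\ell+1}$. Thus, on one neighborhood $U$ of $x$,
$$R=\sum_{j\le j_1}B_jN\Delta^j,\qquad N=BR,\qquad R\Delta=(\Delta+C)R, \tag{4.2}$$
where $B_j,B,C$ are matrices of analytic differential operators and $C$ has order at most one. The next lemma uses this to show that persistence is a local condition.

**Lemma 4.4.** *If $v$ is smooth and $\Delta^jv$ is tangent for all $j\ge0$, then $v$ is persistent.*

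*Proof.* Let $\mathcal S$ be the space of such fields, and let $v\in\mathcal S$. On $U$, the function $z=R\cos(t\sqrt\Delta)v$ solves $z_{tt}+\Delta z+Cz=0$ with zero Cauchy data. By finite propagation speed, it vanishes on a smaller neighborhood for a short time, both independent of $v$.

Cover $\mathcal M$ by finitely many such neighborhoods. Since $N=BR$, there is $\tau>0$ such that $\cos(t\sqrt\Delta)v$ is tangent for all $|t|\le\tau$ and $v\in\mathcal S$. Applying this to each $\Delta^jv$ shows that $\cos(t\sqrt\Delta)$ preserves $\mathcal S$ for $|t|\le\tau$. The identity $\cos2\theta=2\cos^2\theta-1$ extends this to all $t$. Finally, each heat operator is a Gaussian average of the operators $\cos(t\sqrt\Delta)$. ∎

**Lemma 4.5.** *If a left $\mathcal D$-module of rows contains $k$ elements independent over $\mathcal D$, then it contains $k$ elements whose symbols are independent over $\mathcal O[\xi]$. The same holds for right modules of columns.*

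*Proof.* Let $k'$ be the rank of the module generated by the symbols. Projection onto suitable $k'$ coordinates is injective on that module. Hence the elements of order at most $j$ have rank at most $k'\binom{j+d}{d}$ over $\mathcal O$. If the given $k$ elements have order at most $\ell$, their derivatives show that this rank is at least $k\binom{j-\ell+d}{d}$. Letting $j\to\infty$ gives $k'\ge k$. For columns, take formal adjoints. ∎

**Theorem 4.6.** *Let $\mathcal M$ be analytic. There is an integer $r\in\{0,\dots,d-1\}$ such that*
$$n_{\mathcal T}(\Lambda)=r\,n(\Lambda)+O(\Lambda^{(d-1)/2}). \tag{4.3}$$
*At every point, $m-r$ is the rank of $\mathcal R$ over $\mathcal D$. If $r>0$, every nonempty open set supports a nonzero smooth persistent field.*

*Proof.* Let $k$ be the rank of $\mathcal R$ at $x$, and put $r=m-k$. By Eq. 4.2, $k$ is the rank of the matrix $R$ over the skew field of fractions. The equation $RQ=0$ therefore has $r$ right-independent solutions over that field. After clearing denominators on the right, they are columns over $\mathcal D$.

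Lemma 4.5 now provides $k$ rows in $\mathcal R$ with independent symbols. It also provides columns $Q_1,\dots,Q_r$ with independent symbols and $RQ_a=0$. Both families of symbols are pointwise independent at some $(x',\xi)$, with $x'$ as close to $x$ as we wish.

The rows annihilate $\mathcal T_\Lambda$ near $x'$, so Lemma 4.1 gives the upper bound in Eq. 4.3. By Eq. 4.2,
$$N\Delta^jQ_a=B(\Delta+C)^jRQ_a=0$$
on a neighborhood independent of $j$. Lemma 4.4 shows that $Q_a\phi$ is persistent whenever $\phi$ is supported there. This proves the last assertion, and Corollary 4.2 gives the lower bound.

Equation 4.3 shows that $r$ does not depend on $x$. Finally, $W(x,\xi)\subset T_x\mathcal M\cap\xi^\perp$ by Lemma 2.2, so $r\le d-1$. ∎

By Proposition 4.3, products of spheres realize every value of $r$. The exponent of the remainder cannot be lowered. Indeed, a product of $d$ circles has $r=0$, while the unit tangent of one circle times any function of the other circles is persistent.

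### 4.3. The two largest densities

The first rigidity statement does not require analyticity.

**Theorem 4.7.** *Let $\mathcal M$ be smooth and $d\ge2$. If $\mathcal M$ is a round sphere, then Eq. 4.3 holds with $r=d-1$. Otherwise,*
$$n_{\mathcal T}(\Lambda)\le(d-2)\,n(\Lambda)+O(\Lambda^{(d-1)/2}).$$

*Proof.* The sphere is covered by Proposition 4.3. By Corollary 4.2, it remains to show that $\mathcal M$ is a sphere if $\dim W(x,\xi)\ge d-1$ for all $(x,\xi)$.

Consider the open set where $\mathrm{II}(\xi,\xi)\ne0$ for all $\xi\ne0$. It contains a point farthest from the origin. Let $U$ be one of its components. On $U$, Lemma 2.2 shows that $\mathrm{II}(\xi,\cdot)$ has rank one and kernel $W(x,\xi)$. The direction $\nu$ of $\mathrm{II}(\xi,\xi)$ thus has zero derivative in $\xi$. Hence $\mathrm{II}(\xi,w)=(A\xi\cdot w)\nu$ with $A$ positive definite, and $W(x,\xi)=(A\xi)^\perp$.

By Lemma 2.2 again, the cubic $\nabla\mathrm{II}(\xi,\xi,\xi)$ is constant on the connected ellipsoid $A\xi\cdot\xi=1$. It is odd, so it vanishes, and $A$ is parallel.

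Distinct eigenspaces of $A$ would then have zero mixed sectional curvature, which contradicts the Gauss equation. So $A$ is a constant positive multiple of the identity on $U$. It follows that $U$ is closed, $U=\mathcal M$, and every point is umbilic. ∎

**Theorem 4.8.** *Let $\mathcal M$ be analytic, of dimension $d\ge3$, and not a round sphere. Then $r=d-2$ if and only if $\mathcal M$ is rotational of order $d$ or a product of two round spheres.*

*Proof.* Sufficiency follows from Proposition 4.3 and Theorem 4.7. Suppose that $r=d-2$. Work on an open set carrying a normal field whose shape operator $A$ is nowhere scalar.

If $\xi$ is not an eigenvector of $A$, then Lemma 2.2 and Corollary 4.2 give $W(x,\xi)=\{\xi,A\xi\}^\perp$ in $T_x\mathcal M$. Therefore the polynomials $\mathrm{II}(\xi,\xi)$ and $\nabla\mathrm{II}(\xi,\xi,\xi)$ are locally constant on the regular level sets of $A\xi\cdot\xi$ in the unit sphere. After shrinking the open set, one of two cases holds throughout it.

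*Case 1: $A$ has no eigenvalue of multiplicity $d-1$.* Let $E$ be the eigenspace of the largest or the smallest eigenvalue. The level sets near $E$ are parametrized by the product of a sphere in $E$ and an ellipsoid in $E^\perp$. So both polynomials are even in each eigencoordinate that belongs to a space, $E$ or $E^\perp$, of dimension at least two. The two choices of $E$ cover all coordinates. Hence $\mathrm{II}$ is diagonal and $\nabla\mathrm{II}=0$.

The common eigenspaces $E_i$ of the shape operators are then parallel. On $E_i$ we have $\mathrm{II}(\xi,\xi)=|\xi|^2\eta_i$, where $\eta_i$ is a parallel normal field. The Gauss equation gives $\eta_i\cdot\eta_j=0$ for $i\ne j$. It follows that the spaces $E_i+\mathbb R\eta_i$ are constant and mutually orthogonal. In particular $\eta_i\ne0$, and $x+\sum\eta_i/|\eta_i|^2$ is constant. Thus $\mathcal M$ is a product of spheres, and it has two factors by Proposition 4.3.

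*Case 2: $A$ has an eigenvalue of multiplicity $d-1$.* Let $e^\perp\subset T_x\mathcal M$ be its eigenspace, with $|e|=1$. Both polynomials are invariant under $O(e^\perp)$. Thus $\mathrm{II}(\xi,\xi)=|\xi|^2\eta+(\xi\cdot e)^2\theta$ with $\theta\ne0$. The invariance and symmetry of $\nabla\mathrm{II}$ give a function $\mu$ such that, for $w\in e^\perp$,
$$\nabla_ee=0,\qquad\nabla_we=\mu w,\qquad\nabla^\perp_w\eta=0,\qquad\nabla_e^\perp\eta=\mu\theta .$$
The Gauss equation then gives $w(\mu)=0$ and $e(\mu)+\mu^2=-\eta\cdot(\eta+\theta)$.

Put $\zeta=\eta-\mu e$. For sections $w$ of $e^\perp$, the ambient derivatives satisfy
$$\partial_w\zeta=-|\zeta|^2w,\qquad\partial_e\zeta=-\mu\zeta,\qquad\partial_\xi w\equiv(\xi\cdot w)\zeta\pmod{e^\perp}.$$
Since $e^\perp$ cannot be constant, we may assume $\zeta\ne0$. These identities show that $V=e^\perp\oplus\mathbb R\zeta$ is constant, and so is the $V$-component of $x+\zeta/|\zeta|^2$. Translate so that this component is zero. The $O(V)$-orbit of $x$ then has tangent space $e^\perp$, so $\mathcal M$ is rotational of order $d$. ∎

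In particular, an analytic submanifold of dimension two or three has $r>0$ exactly when it is rotational of order three.

## 5. Persistent fields on surfaces

For a surface other than a sphere, Theorem 4.7 leaves room for $O(\Lambda^{1/2})$ persistent eigenfields. These could concentrate near a single closed geodesic, and so see little of the real surface. We use complex geodesics to deal with this possibility.

### 5.1. The characteristic variety

Let $\mathcal M$ be analytic. The metric, $N$, $\Delta$ and the geodesic equation extend holomorphically to a small complexification of $\mathcal M$. The dot product is extended bilinearly. We now regard $\mathcal R$ as a sheaf of modules over the holomorphic differential operators $\mathcal D$. By Eq. 4.2, the quotient $\mathcal D^m/\mathcal R$ is coherent.

Let $Z$ be a locally defined matrix of operators whose rows generate this quotient. A *relation* for $Z$ is a row $S$, of the appropriate length, with $SZ\in\mathcal R$. Let $K_Z(x,\xi)$ be the common kernel of the principal symbols of all relations defined near $x$. We use two standard facts about coherent $\mathcal D$-modules [10].

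* Locally, finitely many relations suffice to define $K_Z$. The set $\mathrm{Char}=\{(x,\xi):K_Z(x,\xi)\ne0\}$ is a closed conic analytic set, and it does not depend on $Z$.
* The set $\mathrm{Char}$ is involutive: its tangent space at each regular point contains its own symplectic orthogonal. This is the theorem of Sato, Kawai and Kashiwara [14]; see also [8].

**Lemma 5.1.** *Suppose that $Z\Delta=-(\mathcal H+C)Z$, where $\mathcal H$ is a scalar operator with symbol $\xi\cdot\xi$ and $C$ has order at most one. Then any solution of $2\dot z+\sigma(C)z=0$ along a geodesic that starts in $K_Z$ remains in $K_Z$. Here $\sigma(C)$ is the symbol of degree one.*

*Proof.* If $S$ is a relation, then so is $S'=[\mathcal H,S]-SC$, because $S'Z=\mathcal HSZ+SZ\Delta$. Moreover,
$$2\tfrac{d}{ds}\big(\sigma(S)z\big)=\sigma(S')z .$$
By induction, all derivatives of $\sigma(S)z$ vanish at any point where $z\in K_Z$. By analyticity and local finiteness, the set of such points is open. It is also closed. ∎

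Taking $Z=I$ and $C=0$ shows that $\mathrm{Char}$ is a union of geodesics. It also shows that $K_I\subset\ker N$ is constant along each of them.

### 5.2. Classification

**Theorem 5.2.** *Let $\mathcal M\subset\mathbb R^m$ be an analytic surface. Then $\dim\mathcal T=\infty$ if and only if $\mathcal M$ is a surface of revolution, or the product of an oval and a closed curve lying in orthogonal subspaces. In these cases $n_{\mathcal T}(\Lambda)$ has order $\Lambda^{1/2}$, unless $\mathcal M$ is a round sphere.*

*Proof.* We begin with the two families.

On a surface of revolution, let $J$ generate the rotations of $V$. Consider the fields with $v(gx)=\det(g)\,gv(x)$ for all $g\in O(V)$. This space is preserved by $e^{-t\Delta}$. Using the reflection that fixes $x\notin V^\perp$ shows that $v(x)$ is parallel to $Jx$. So these fields are persistent. They include $\phi\,Jx$ for every invariant function $\phi$. Taking $j$ disjointly supported functions $\phi$ with Rayleigh quotients $O(j^2)$, the min–max principle gives $n_{\mathcal T}(\Lambda)\gtrsim\Lambda^{1/2}$.

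On a product of curves, separation of variables gives
$$\mathcal T(\Gamma_1\times\Gamma_2)=\big(\mathcal T(\Gamma_1)\otimes L^2(\Gamma_2)\big)\oplus\big(L^2(\Gamma_1)\otimes\mathcal T(\Gamma_2)\big).$$
By Proposition 3.3, this is zero unless a factor is an oval, and in that case $n_{\mathcal T}(\Lambda)\gtrsim\Lambda^{1/2}$. The upper bounds come from Theorem 4.7.

Now assume that $\dim\mathcal T=\infty$ and that $\mathcal M$ is not a sphere. The umbilic points are then nowhere dense. We must show that $\mathcal M$ is a surface of revolution or a product of curves.

*Step 1: $\mathrm{Char}$ contains a real geodesic.* Suppose that it does not. Near each point, finitely many rows of $\mathcal R$ then have a jointly injective symbol for all real $\xi\ne0$. By differentiating, we may give them a common positive order. Interior elliptic estimates yield $\|v\|_{H^1}\le C\|v\|_{L^2}$ on $\bigcup_\Lambda\mathcal T_\Lambda$. Rellich's theorem then forces $\dim\mathcal T<\infty$, a contradiction.

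Let $\gamma$ be any real geodesic in $\mathrm{Char}$. A real or imaginary part of a vector in $K_I$ gives a constant unit vector $c$ tangent along $\gamma$. By Lemma 2.2, $c\perp\dot\gamma$ and $\mathrm{II}(\dot\gamma,c)=0$. The same lemma gives
$$\text{every constant vector tangent to }\mathcal M\text{ along an arc of }\gamma\text{ is a multiple of }c. \tag{5.1}$$
The geodesic stays in the compact set $\{x:N_xc=0,\ c\cdot x=c\cdot\gamma(0)\}$. This set lies in the regular part of a level set of $c\cdot x$, which is a one-dimensional manifold. Hence $\gamma$ is closed.

*Step 2: $\mathrm{Char}$ contains a family of real geodesics.* Fix a real geodesic $\gamma_0$ in $\mathrm{Char}$, with constant tangent vector $c_0$. Take Fermi coordinates $(s,y)$ along it. Since $c_0$ is not tangent on an open set, we can choose the origin so that $y\mapsto N_{(0,y)}c_0$ is not identically zero.

Nearby complex geodesics are parametrized by their data $(y,dy/ds)\in\mathbb C^2$ at $s=0$. Those in $\mathrm{Char}$ form an analytic subset. If $\gamma_0$ were isolated in it, then $\mathrm{Char}$ would locally be the surface swept out from one covector by the flow and by dilations. That surface is symplectic, so it is not involutive.

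Hence there is a nonconstant holomorphic family $\gamma_\tau$ in $\mathrm{Char}$, for small $\tau\in\mathbb C$. The kernel of a holomorphic matrix in one variable, if always nontrivial, has a local nonvanishing holomorphic section. So we can choose $c_\tau\in K_I(\gamma_\tau)$ holomorphic in $\tau$. By Eq. 5.1, we can normalize it to extend $c_0$, with $c_\tau\cdot c_\tau=1$.

We claim that $c_\tau\perp\dot\gamma_\tau$. By Rouché's theorem, there is $k$ such that $y\mapsto N_{(0,y)}c_\tau$ has at most $k$ zeros in a fixed small disc, for all small $\tau$. For smaller $\tau$, the geodesic $\gamma_\tau$ follows $\gamma_0$ for $k$ full turns. It then meets this disc at $k+1$ distinct complex times, each time at a zero. Two of the meeting points must coincide. The function $c_\tau\cdot\gamma_\tau$ is affine in time, so it is constant. This proves the claim.

Since also $\mathrm{II}(\dot\gamma_\tau,c_\tau)=0$, the vector $\dot\gamma_\tau$ is an eigenvector of every shape operator.

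Write $\gamma_\tau$ as a graph $y=y(s,\tau)$. For some small real $s_1$, the function $y(s_1,\cdot)$ is nonconstant. By Rouché's theorem, the family covers a full neighborhood of $(s_1,0)$, and in particular a real open set. On a smaller open set, some shape operator has distinct eigenvalues and a real analytic orthonormal eigenframe $e_1,e_2$. There, $\dot\gamma_\tau$ must be $\pm e_1$ or $\pm e_2$. The two closed sets $\{x:(x,e_i)\in\mathrm{Char}\}$ thus cover an open set, so one of them has interior. We may assume that it is the first.

Let $\alpha(t)$ be an integral curve of $e_2$ in this interior. For $s\in\mathbb R$ and $t$ in a small interval, put
$$c(t)=e_2(\alpha(t)),\qquad x(s,t)=\exp_{\alpha(t)}(se_1).$$
By Step 1, each geodesic $x(\cdot,t)$ is closed, $c(t)$ is tangent along it, and $c\cdot x=h(t)$ depends only on $t$. By the Gauss lemma, $x_t=\rho\,c$ for a scalar function $\rho(s,t)$.

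The vector $c$ is not constant. After shrinking and reparametrizing the interval, we have $|c'|=1$ and $\rho(0,t)>0$. Differentiating $c\cdot x=h$ twice gives
$$\rho=h'-c'\cdot x,\qquad\rho_t=h''-c''\cdot x. \tag{5.2}$$
In particular, $\rho$ and $\rho_t$ are periodic in $s$.

We record a criterion for later use. Suppose that $c$ moves in a fixed plane $V$ and $h=0$. The generator $J$ of the rotations of $V$, with $Jc=c'$, then satisfies $Jx=-(c'\cdot x)c$. This is tangent, so $\mathcal M$ is a surface of revolution.

*Step 3: the case where $\rho$ vanishes somewhere.* The function $\rho$ solves the Jacobi equation in $s$. Its zeros are therefore simple, and locally form a curve $s=s_0(t)$.

Suppose that $s_0'\ne0$ somewhere. Then $\rho_t\ne0$ there, and the map $x(s,t)$ has a Whitney fold. So an open set of points have two nearby preimages, with parameters $t_1\ne t_2$. At such a point, $c(t_1)$ and $c(t_2)$ are eigenvectors of every shape operator, and they are neither parallel nor orthogonal. All these points are umbilic, a contradiction.

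Hence $s_0$ is constant, and $x(s_0,t)$ is a single point, which we take as the origin. Then $h=0$ and $c(t)\in T_0\mathcal M$. By the criterion, $\mathcal M$ is a surface of revolution.

*Step 4: the case $\rho>0$.* Now $(s,t)$ are local coordinates along the whole of each geodesic, with metric $ds^2+\rho^2dt^2$. Put $a=\rho^{-2}$. Then
$$\mathcal H\triangleq-\rho^{1/2}\Delta\rho^{-1/2}=\partial_s^2+\partial_t\,a\,\partial_t+\psi$$
for some function $\psi$. Let $\Pi(t)=I-cc^T$. We apply Lemma 5.1 to the generators
$$Zv=(u,p,q),\qquad u=\rho^{1/2}v,\qquad p=u_t,\qquad q=\Pi u_s .$$
Direct differentiation gives
$$\begin{aligned}\partial_t\mathcal Hu&=\mathcal Hp+\partial_t(a_tp)+\psi_tu,\\ \Pi\,\partial_s\mathcal Hu&=\mathcal Hq+\partial_t\big(a_s(\Pi p+\Pi'u)\big)+\psi_s\Pi u-\partial_s\big(2a\Pi'p+(a\Pi')_tu\big).\end{aligned}$$
So the hypothesis of the lemma holds. At the covector $ds$, only the last term contributes to $\sigma(C)$.

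Fix $t$. The corresponding geodesic lies in $\mathrm{Char}$, so it carries a nonzero solution $z=(\hat u,\hat p,\hat q)\in K_Z$ of
$$\hat u_s=\hat p_s=0,\qquad2\hat q_s=2a\Pi'\hat p+(a\Pi')_t\hat u. \tag{5.3}$$
The following four expressions are relations for $Z$:
$$\Pi u_s-q,\qquad\partial_s(\Pi p+\Pi'u)-q_t,\qquad c\cdot q,\qquad Nq+N_su .$$
Indeed, the first three vanish identically, and the fourth equals $\partial_s(Nu)$. We take their symbols at $ds$, and use $\Pi'c=-c'$ and $N_sc=0$. This gives
$$\hat u=fc,\qquad\hat p=gc+fc',\qquad c\cdot\hat q=0,\qquad N\hat q=0,$$
with complex constants $f,g$. Since $\Pi'c'=-c$ and $\Pi''c=c-c''$, Eq. 5.3 becomes
$$2\hat q_s=-(2ag+a_tf)\,c'-af\,(c''+c). \tag{5.4}$$

The right side is periodic, so the increment of $\hat q$ over a period is a constant vector. This vector is tangent along the geodesic and orthogonal to $c$. By Eq. 5.1 it is zero. As $a>0$ and $c''+c\perp c'$, it follows that $f(c''+c)=0$. Hence $\hat q_s$ is parallel to $c'$.

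For every real vector $b\perp c'$, the function $b\cdot\hat q$ is therefore constant. Since $\hat q$ is parallel to $x_s$, this function vanishes at a maximum of $b\cdot x$ on the geodesic. So $\hat q$ is parallel to $c'$. By Eq. 5.1, $c'$ is not tangent along any arc, and we conclude that $\hat q\equiv0$.

Equation 5.4 now gives $2ag+a_tf=0$. If $f=0$, then $g=0$ and $z=0$, which is excluded. Thus, for every $t$,
$$c''=-c,\qquad\rho_t/\rho\ \text{ is independent of }s .$$
The plane $V=\operatorname{span}(c,c')$ is fixed, and Eq. 5.2 gives $\rho_t=h''+h$.

If $h''+h\equiv0$, a translation in $V$ makes $h=0$. By the criterion, $\mathcal M$ is a surface of revolution.

Otherwise, $\rho$ is independent of $s$ on an interval where $h''+h\ne0$. There $x_{st}=0$ and $x_t\in V$, and $x_s\perp V$ by Eq. 5.2. So an open piece of $\mathcal M$ is a product of arcs in $V$ and $V^\perp$. By analyticity, every tangent plane of $\mathcal M$ splits into a line in $V$ and a line in $V^\perp$. The projections onto $V$ and $V^\perp$ thus have constant rank one, and their fibers are unions of closed analytic curves. The two arcs therefore extend to closed curves $\Gamma_1,\Gamma_2$. The product $\Gamma_1\times\Gamma_2$ shares an open set with $\mathcal M$, so the two coincide. ∎

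A product of closed curves needs $m\ge4$. In $\mathbb R^3$, Theorem 5.2 therefore characterizes surfaces of revolution.

## 6. Demonstration on explicit manifolds

*No persistent fields.* Suppose that the scalar spectrum of $\mathcal M$ is simple. Every eigenfield of $\Delta$ is then a scalar eigenfunction times a constant vector. Such a field cannot be tangent unless it is zero, so $\mathcal T=0$.

*Finitely many.* Consider the Veronese surface $\{zz^T-I/3:z\in S^2\}$. Its coordinates are eigenfunctions with a common eigenvalue. Hence the Killing fields $x\mapsto[B,x]$, with $B\in\mathfrak{so}(3)$, are persistent. The surface is a projective plane, so it belongs to neither family in Theorem 5.2. Thus $3\le\dim\mathcal T<\infty$.

*Positive density without rotations.* Let $\mathcal M$ be a nontrivial adjoint orbit in a compact Lie algebra with an invariant inner product. The field $[x,\nabla\phi]$ is tangent, and its coordinates are derivatives of $\phi$ along Killing fields. It is therefore persistent, and $r\ge1$ by Corollary 4.2.

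For example, realize $\mathbb{CP}^k$ as the rank-one Hermitian projections $zz^*$. Tangent vectors correspond to vectors $a\perp z$, and
$$\mathrm{II}(a,b)=ab^*+ba^*-2\operatorname{Re}(a^*b)\,zz^* .$$
For $a\ne0$, this vanishes only when $b\in i\mathbb Ra$. Hence $r=1$. For $k\ge2$ this manifold is not rotational, since no nontrivial isometry of it fixes a hypersurface.

## 7. Conclusion

We have measured the agreement between the LPD and the extended diffusion in two ways.

1. On an analytic submanifold, they share a fraction $r/d$ of the LPD spectrum, with $r$ an integer. The two largest values of $r$ occur only on spheres, products of two spheres, and rotational manifolds of order $d$, when $d\ge3$.
2. On an analytic surface, they share infinitely many eigenfields exactly for surfaces of revolution and for products with an oval factor.

Two questions remain open. We do not know whether Theorems 4.6 and 5.2 hold for smooth submanifolds. We also do not know whether $r$ always equals the dimension of $W(x,\xi)$ for a generic geodesic. Corollary 4.2 gives one inequality, and equality holds for products of spheres and for $\mathbb{CP}^k$.
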